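\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Lap}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\kE}{\kappa_{\mathrm{euc}}}
\newcommand{\kL}{\kappa_{\mathrm{loc}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A study of the optimal trade-off between separation and regularity in supervised embeddings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The guarantees of supervised manifold learning depend on the ratio between the Lipschitz constant of an embedding and the margin with which it linearly separates the classes. We ask how small this ratio can be made for $M$ classes in $d$ dimensions, and whether low-dimensional data make the task easier. If the classes are at least a unit distance apart, sending each class to a single point achieves the ratio $1+\delta$, the least diameter of $M$ unit-separated points in $\R^d$. We prove that the worst-case optimum for data in $\R^D$ is $1+\Theta(\min\{\delta,\tau_D\delta^2\})$, where $\tau_D$ is the kissing number and the constants are absolute. For fixed $D$, the ratio $1+\epsilon$ is therefore reached in dimension $O(\epsilon^{-1}\log M)$, whereas collapsing the classes requires $\epsilon^{-2}\log M$ dimensions up to a factor $\log(1/\epsilon)$. For fixed $d$ and growing $M$, collapsing the classes is asymptotically optimal, leading constant included, even for data on a line.
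\end{abstract}

\noindent\textbf{Keywords:} Supervised dimensionality reduction, linear separability, Lipschitz embeddings, label encoding, kissing numbers

\section{Introduction}

A common way to classify data is to map them nonlinearly to a space of small dimension and to separate the classes there by hyperplanes. \citet{VG18} analyzed this scheme for supervised manifold learning. Their generalization bounds depend on the embedding through a comparison of its separation margin $\gamma$ with the Lipschitz constant $L$ of the function that extends it to new samples. In their experiments an upper estimate of $L/\gamma$, which they call the condition parameter, accounts for much of the difference in accuracy between algorithms. \citet{OV19} then designed an algorithm that promotes separation and regularity together. These works evaluate or compute particular embeddings. They do not say what value of $L/\gamma$ an ideal algorithm could reach.

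The simplest candidate is a \emph{label encoding}, which sends all samples of a class to one point. It appears as a degenerate baseline in \citep{VG18}, where it performs remarkably well. \citet{WC14} argue that such a collapse is the ideal outcome when the map is flexible enough, and trained deep networks are observed to approach it \citep{PHD20}. With $M$ classes and $d\ge M-1$ dimensions, the vertices of a regular simplex do give the least possible ratio. The question has content when there are more classes than dimensions. A label encoding then ignores which classes are near each other at each place. On low-dimensional data only a few classes can be near any one sample, so one may hope for a much better embedding, perhaps in a dimension that does not depend on $M$. In this work we determine how much of this hope is justified.

In Section \ref{sec:bounds}, we give the worst-case optimal ratio. Its excess over the ideal value $1$ is determined up to absolute constants, for every number of classes, every embedding dimension and every data dimension. If the best label encoding has excess $\delta$, the best embedding of data in $\R^D$ has excess of order $\min\{\delta,\tau_D\delta^2\}$, where $\tau_D$ is the kissing number. In a Hilbert space, $\tau_D$ is replaced by the number of classes near a sample. The upper bound comes from an explicit local correction of a label encoding. It lowers the dimension needed for the ratio $1+\epsilon$ from the Johnson--Lindenstrauss order $\epsilon^{-2}\log M$ to $\epsilon^{-1}\log M$.

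In Section \ref{sec:limits}, we construct data sets on which no embedding does better. Already on a line, linear separability can force $L/\gamma\ge M^{1/d}/44$. Thus the dimension must grow logarithmically with $M$ for the ratio to stay bounded. The sharp dependence on $\tau_D$ rests on a Helly-type theorem for the three-dimensional grid. We also show that, when $d$ is fixed and $M$ is large, regularity forces most classes to collapse. Section \ref{sec:conc} concludes, and the proofs are collected in the appendices.

\section{Condition bounds for supervised embeddings}
\label{sec:bounds}

\subsection{Notation and problem formulation}

Let $M\ge3$ and $[M]=\{1,\dots,M\}$. A \emph{labelled set} $\X=(X_1,\dots,X_M)$ consists of nonempty subsets of a real Hilbert space $H$ such that points of different classes are at distance at least $1$. The value $1$ only fixes the unit of length. The $X_i$ may be training samples or entire class supports. A \emph{tight pair} consists of two points of different classes at distance exactly $1$. A set is \emph{unit-separated} if its distinct points are at distance at least $1$.

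We use the pairwise notion of linear separability of \citet{VG18}.

\begin{definition}
A map $f:\bigcup_iX_i\to\R^d$ separates $\X$ with margin $\gamma>0$ if there are affine functions $h_{ij}(y)=\ip{\omega_{ij}}{y}+b_{ij}$, $i\ne j$, with $\|\omega_{ij}\|=1$ and $h_{ji}=-h_{ij}$, such that
\[
h_{ij}(f(x))\ge\gamma/2\qquad\text{for all }x\in X_i\text{ and }j\neq i .
\]
The condition number $\kappa_d(\X)$ is the infimum of $L/\gamma$ over all $L$-Lipschitz maps into $\R^d$ that separate $\X$ with margin $\gamma$.
\end{definition}

By the theorem of \citet{K34}, $f$ extends to $H$ with the same Lipschitz constant. Hence $\kappa_d$ optimizes the embedding and its out-of-sample extension jointly. The linear classifier assigns $x$ to class $i$ when $h_{ij}(f(x))>0$ for all $j\ne i$. It does so at every point within distance less than $\gamma/(2L)$ of $X_i$. This certified radius is also the scale that enters the first generalization bound of \citet{VG18}. Their generic bounds need regularity only on each class support. We use the global Lipschitz constant, which is the one controlled by their estimate for RBF interpolators and by that of \citet{OV19}. Our lower bounds therefore apply to both estimates.

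Let $\rho=\rho(M,d)$ be the least diameter of a unit-separated set of $M$ points in $\R^d$, and put
\[
\delta=\rho-1 .
\]
Thus $\delta=0$ exactly when $d\ge M-1$. A maximal unit-separated subset of a ball of radius $M^{1/d}$ has at least $M$ points, because the unit balls around its points cover that ball. Hence
\begin{equation}
\label{eq:rho}
\rho\le2M^{1/d}.
\end{equation}
Label encoding shows that $\kappa_d(\X)\le1+\delta$ for every $\X$. If every two classes have a tight pair, no label encoding has a smaller ratio. On the other hand, a single tight pair forces $\kappa_d(\X)\ge1$. Our problem is to locate the optimum between $1$ and $1+\delta$.

For $0<\eta\le1$, we count the classes near a sample by
\[
k_\eta(\X)=\max_{i}\,\max_{x\in X_i}\ \big|\{j\ne i:\ \dist(x,X_j)<1+\eta\}\big| .
\]
This number is controlled by the intrinsic dimension of the data. If every ball of $\bigcup_iX_i$ is covered by $2^D$ balls of half the radius, then $k_1(\X)\le8^D$, whatever the dimension of $H$. We study the two worst-case quantities
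\[
\kE(M,d,D)=\sup_{\X\text{ in }\R^D}\kappa_d(\X),\qquad
\kL(M,d,k)=\sup_{\X:\ k_1(\X)\le k}\kappa_d(\X).
\]

The kissing number $\tau_D$ is the largest size of a unit-separated set of unit vectors in $\R^D$. We have $\tau_1=2$, $\tau_2=6$, $\tau_D\ge D(D+1)$ and $\tau_D=2^{\Theta(D)}$ \citep{CS99}. The letters $c$ and $C$ denote positive absolute constants, whose values may change between occurrences.

\subsection{The optimal condition number}

Our main result determines both quantities.

\begin{theorem}
\label{thm:main}
There is an absolute constant $c>0$ such that, for all $M\ge3$, $d\ge1$, $D\ge1$ and $k\ge2$,
\begin{align}
c\min\{\delta,\tau_D\delta^2\}&\le\kE(M,d,D)-1\le\min\{\delta,\,220\,\tau_D\delta^2\},\label{eq:mainE}\\
c\min\{\delta,k\delta^2\}&\le\kL(M,d,k)-1\le\min\{\delta,\,20\,k\delta^2\}.\label{eq:mainL}
\end{align}
The lower bounds hold on finite labelled sets that do not depend on $d$.
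\end{theorem}

Appendix \ref{pf:main} derives the theorem from the results of Sections \ref{ssec:construct} and \ref{sec:limits}. There are two regimes. When $k\delta$ is of order one or larger, no method improves on the excess of label encoding by more than a constant factor in the worst case. When $k\delta$ is small, the excess can always be multiplied by a factor of order $k\delta$, and in general by nothing smaller. So the geometry of the data helps precisely when fewer than about $1/\delta$ classes meet at any one place. For Euclidean data this threshold is a dimension $D$ of order $\log(1/\delta)$.

Known estimates of $\delta$ turn the theorem into explicit bounds.

\begin{corollary}
\label{cor:dim}
(a) There is an absolute $\epsilon_0>0$ such that, for $M^{-1/2}\le\epsilon\le\epsilon_0$, the least $d$ with $\kE(M,d,D)\le1+\epsilon$ satisfies
\[
\frac{c}{\log(1/\epsilon)}\cdot\frac{\log M}{\epsilon}\min\Big\{\tau_D,\frac1\epsilon\Big\}
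\ \le\ d\ \le\
C\,\frac{\log M}{\epsilon}\min\Big\{\tau_D,\frac1\epsilon\Big\}.
\]
If every two classes have a tight pair, a label encoding with ratio at most $1+\epsilon$ needs $d\ge c\,\epsilon^{-2}\log M/\log(1/\epsilon)$.

(b) If $2d\le M\le d^2$, then $\delta=\Theta(d^{-1/2})$ and $\kE(M,d,D)-1=\Theta(\min\{d^{-1/2},\tau_D/d\})$.

The same statements hold for $\kL$, with $k$ in place of $\tau_D$.
\end{corollary}

The proof is in Appendix \ref{pf:dim}. As an example, let $D$ be fixed and $\epsilon=M^{-1/2}$. Label encodings then need $\Omega(M)$ dimensions, so they save at most a constant factor over the simplex. Embeddings that do not collapse the classes need only $O(\sqrt M\log M)$.

\subsection{Embeddings that improve on label encoding}
\label{ssec:construct}

Choose $p_1,\dots,p_M\in\R^d$ with $\sum_ip_i=0$, such that the distances $\ell_{ij}=\|p_i-p_j\|$ lie in $[1,1+\delta]$ for $i\ne j$. In the label encoding with these points, the closest pair determines the margin and the farthest pair determines the Lipschitz constant. A pair with $\ell_{ij}>1$ has more margin than it needs. We give up this surplus where the two classes come close.

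Let $\psi$ equal $1$ on $[0,1+\eta/2]$, equal $0$ on $[1+\eta,\infty)$, and be affine in between. Put $\chi_j(x)=\psi(\dist(x,X_j))$ and
\begin{equation}
\label{eq:f}
f(x)=p_i+\sum_{j\ne i}\chi_j(x)\,(\ell_{ij}-1)\,p_j\qquad\text{for }x\in X_i .
\end{equation}

\begin{theorem}
\label{thm:upper}
Let $k\ge1$ and $k_\eta(\X)\le k$. Assume that $k\delta\le1/6$ and $\sqrt k\,\delta\le\eta/6$. Then the map \eqref{eq:f} is $(1+9k\delta^2)$-Lipschitz. It separates $\X$ with margin $1-7k\delta^2$, and the hyperplanes are the perpendicular bisectors of the pairs $p_i,p_j$. In particular, $\kappa_d(\X)\le1+20k\delta^2$.
\end{theorem}

Appendix \ref{pf:upper} contains the proof. The points $p_j$ are nearly orthogonal, so the corrections made for different neighbors hardly interfere. For a tight pair from classes $i$ and $j$, they shorten the component of $f(x)-f(x')$ along $p_i-p_j$ from $\ell_{ij}$ to almost $1$. They also create an orthogonal component of size $O(\sqrt k\,\delta)$, which affects the length only to second order. The embedding is computed from the distances between each sample and the nearby classes. The classifier chooses the nearest $p_i$, so it is the usual rule that maximizes one affine score per class. Theorem \ref{thm:main} thus holds for this narrower family of classifiers too.

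To apply Theorem \ref{thm:upper} in $\R^D$ with constants independent of $D$, we need to know that nearly touching classes are not much more numerous than touching ones.

\begin{lemma}
\label{lem:shell}
If $\X$ lies in $\R^D$ and $\eta=1/(10D)$, then $k_\eta(\X)\le11\tau_D$.
\end{lemma}

The proof, in Appendix \ref{pf:shell}, averages over the position of a ball and projects radially, as \citet{CZ14} do to compare packings with spherical codes.

\subsection{Relation of the results to previous work}

The closest works are \citep{VG18} and \citep{OV19}, which identify the comparison of $L$ with $\gamma$ as a design criterion. We are not aware of an earlier study of the optimal ratio in a prescribed dimension. Multiclass Lipschitz classifiers such as those of \citet{KW14} use a separate score function for each class, so the restriction $d<M-1$ does not arise there.

The general tool for reducing the dimension is the lemma of \citet{JL84}. Applied to a simplex, it gives the ratio $1+\epsilon$ in dimension $O(\epsilon^{-2}\log M)$. Bounds for preserving multiclass margins under random projections have the same quadratic dependence on the accuracy \citep{SSHH12}. When all distances must be preserved, this dependence is necessary even for nonlinear maps \citep{LN17}; see \citep{J26} for the sharp bound over the full range of parameters. Corollary \ref{cor:dim} shows that the condition number obeys a linear law once $\epsilon<1/\tau_D$, and the quadratic law before that.

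For doubling subsets of a Hilbert space, \citet{GK15} embed snowflaked distances with distortion $1+\epsilon$ in a dimension that depends only on $\epsilon$ and the doubling dimension. Such maps keep the classes apart, but they need not make them linearly separable. Theorem \ref{thm:line} below shows that linear separability cannot be added to such a guarantee.

Finally, analyses of neural collapse with many classes lead to spherical codes and related configurations of class centers \citep{JZ24,A26}. \citet{BBKP26} study the trade-off between margin and dimension for retrieval. In these models the features are free vectors of bounded norm, and the metric of the inputs plays no role. Under a Lipschitz constraint that metric matters: collapse is suboptimal when $k\delta$ is small and positive, and asymptotically optimal in the regime of Section \ref{ssec:fixed}.

\section{Limits of linearly separable embeddings}
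\label{sec:limits}

A separating map sends the classes into convex sets that are pairwise $\gamma$ apart. If these sets had to be small, a packing argument would bound $L/\gamma$ from below. However, they may be long and thin, and different groups of classes may approach each other in distant parts of $\R^d$. The data sets of this section are built so that this freedom is of little use.

\subsection{Bounds for data on a line}

We identify a word of length $N$ over the alphabet $[M]$ with a labelling of $\{1,\dots,N\}\subset\R$. If every letter occurs, this is a labelled set with $k_1\le2$.

\begin{theorem}
\label{thm:line}
For every $M\ge3$ there is a word $\X$ of length $O(M^2\log M)$ such that, for all $d\ge1$,
\[
\kappa_d(\X)\ge\frac{M^{1/d}}{44}\qquad\text{and}\qquad
\delta\le2200\sqrt{\kappa_d(\X)^2-1}.
\]
\end{theorem}

The theorem is proved in Appendix \ref{pf:line}. The first bound holds for almost all words of a suitable length. Its proof combines the counting of linear dichotomies \citep{C65} with an encoding of the map, in the spirit of \citet{LN17}. The second bound extracts an almost equilateral set from the normals of the hyperplanes. It implies that the ideal value $\kappa_d(\X)=1$ requires $d\ge M-1$, although the data are one-dimensional.

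The theorem also distinguishes the two classifiers for which \citet{VG18} prove parallel guarantees. The nearest neighbor classifier needs only a distance $\gamma$ between the images of different classes. For data on a line, the identity map provides this with $L/\gamma=1$ in dimension one. The linear classifier loses a factor of order $M^{1/d}$ on the same data.

\subsection{Bounds for data with many neighboring classes}

To obtain the factor $k$, we use \emph{stars}: samples that form tight pairs with many prescribed classes. The image of the center must almost touch the corresponding margin hyperplanes. We would like to deduce that one point almost touches all the margin hyperplanes of a class. The no-dimension Helly theorem of \citet{ABMT20} gives conclusions of this type, provided that the images of all centers lie in one small ball. In $\R^D$, however, many stars occupy a large region, and their images may drift apart. The next lemma removes the drift.

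\begin{lemma}
\label{lem:grid}
Let $(Z_\alpha)_{\alpha\in T}$ be a finite family of closed convex sets in $\R^d$. Let $\lambda>0$, and let $\Lambda=\{0,\dots,n-1\}^3$ be the grid graph, with $n^3\ge2|T|$. Suppose that for every $\sigma:\Lambda\to T$ there is a map $F:\Lambda\to\R^d$ with $F(v)\in Z_{\sigma(v)}$ for all $v$, and $\|F(v)-F(v')\|\le\lambda$ for all adjacent $v,v'$. Then some closed ball of radius $4\lambda$ meets every $Z_\alpha$.
\end{lemma}

The radius depends neither on $d$ nor on the number of sets. The proof, in Appendix \ref{pf:grid}, uses the boundedness of the Green function of the three-dimensional grid, that is, the transience of its random walk \citep{LP16}. Attaching stars to the vertices of such grids gives the following result.

\begin{theorem}
\label{thm:stars}
Let $M\ge3$, $D\ge3$ and $1\le q\le\tau_D-1$. There is a finite labelled set $\X$ in $\R^D$, with $k_1(\X)\le8q+64$, such that for all $d\ge1$ the number $s=\sqrt{\kappa_d(\X)^2-1}$ satisfies
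\[
\delta\le11000\,s^2+\frac{144\,s}{\sqrt q}.
\]
\end{theorem}

The proof is in Appendix \ref{pf:stars}. It converts an arbitrary embedding of $\X$ into a label encoding and bounds the loss. The factor $q^{-1/2}$ comes from Maurey's sampling argument \citep{P81}.

\medskip
\noindent\textbf{Remark:} The lower bound in \eqref{eq:mainL} persists when each class is a connected smooth manifold. Let $\X$ be a finite labelled set in $\R^D$. Put $w_i=(\cos(\pi i/M),\sin(\pi i/M))$ and $R=2/\sin(\pi/M)$. In $\R^D\times\R^2$, replace each $x\in X_i$ by the segment $\{x\}\times[-R,R]w_i$. Join the segments of class $i$ into one smooth arc, using pieces in $\R^D\times\{tw_i:|t|\ge R\}$. These pieces are at distance at least $2$ from the other classes. The arcs therefore form a labelled set that contains a copy of $\X$ and has the same $k_1$. In particular, the two inequalities of Theorem \ref{thm:line} hold for $M$ arcs in $\R^3$. They also hold in the limit for dense training samples. Indeed, an $L$-Lipschitz map with margin $\gamma$ on an $r$-dense sample of each arc has margin $\gamma-2Lr$ on the arcs.

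\subsection{Embeddings of fixed dimension}
\label{ssec:fixed}

When $d$ is fixed and $M$ is large, Theorem \ref{thm:main} says that label encoding is optimal up to a constant factor. This factor in fact tends to one. Let $\Delta_d$ be the maximal density of a packing of congruent balls in $\R^d$.

\begin{theorem}
\label{thm:fixed}
Fix $d$, and let $\X$ be a word over $[M]$ that contains every word of length $d+1$ as a block of consecutive letters. Let $f$ be an $L$-Lipschitz map into $\R^d$ that separates $\X$ with margin $1$, where $L\le3M^{1/d}$. Then for $1\le t\le M^{1/d}$, all but at most $(6d+3)^dM/t$ classes have an image of diameter at most $2t$. Moreover, as $M\to\infty$,
\[
\kappa_d(\X)\sim\rho(M,d)\sim(M/\Delta_d)^{1/d}.
\]
\end{theorem}

Appendix \ref{pf:fixed} gives the proof. Since $\kappa_d(\X)\le\kE,\kL\le\rho$, both worst-case quantities have the same asymptotic value, uniformly in $D\ge1$ and $k\ge2$. By \eqref{eq:rho}, the first assertion covers every nearly optimal embedding. Such an embedding spreads the data over a distance of order $M^{1/d}$, but a typical class has a size comparable to the margin. In this regime collapse is a consequence of regularity.

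\section{Conclusions}
\label{sec:conc}

We have determined the best worst-case ratio between the Lipschitz constant and the margin of a linearly separable embedding. Low-dimensional structure does not remove the need for about $\log M$ dimensions. Once the dimension is large enough for a good label encoding, it allows the excess of that encoding to be squared, at a price given by the number of classes that meet at one place.

The bounds concern the ratio $L/\gamma$, and hence the guarantees derived from it; they are not lower bounds on the test error. We have not optimized the constants, and the data sets of Theorem \ref{thm:stars} are very large. The factor $\log(1/\epsilon)$ left in Corollary \ref{cor:dim}(a) is the gap in the classical estimates of $\delta$. By Theorem \ref{thm:main}, closing it for supervised embeddings is equivalent to closing it for almost equilateral sets.

\appendix

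\section{Proofs of the results in Section \ref{sec:bounds}}

For numbers or vectors, we write $a=b\pm e$ to mean $\|a-b\|\le e$. We begin with an estimate for the points $p_i$ of Section \ref{ssec:construct}.

\begin{lemma}
\label{lem:gram}
If $\delta\le1$, then for all $m,i,j\in[M]$
\begin{align}
\ip{p_m}{p_i-p_j}&=\tfrac12(\one_{m=i}-\one_{m=j})\pm3\delta,\label{eq:g1}\\
\ip{p_m}{p_i}&=\tfrac12(\one_{m=i}-1/M)\pm3\delta.\label{eq:g2}
\end{align}
If $\delta\le1/36$, the unit vectors $p_i/\|p_i\|$ have pairwise inner products of absolute value at most $12\delta+2/M$.
\end{lemma}

\begin{proof}
Write $\ell_{ij}^2=1-\one_{i=j}+e_{ij}$, where $0\le e_{ij}\le3\delta$. Since $\sum_np_n=0$,
\begin{align*}
2\ip{p_m}{p_i-p_j}&=\frac1M\sum_n2\ip{p_m-p_n}{p_i-p_j}
=\frac1M\sum_n\big(\ell_{mj}^2-\ell_{mi}^2+\ell_{ni}^2-\ell_{nj}^2\big)\\
&=\one_{m=i}-\one_{m=j}+(e_{mj}-e_{mi})+\frac1M\sum_n(e_{ni}-e_{nj}).
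\end{align*}
This proves \eqref{eq:g1}. Averaging over $j$ gives \eqref{eq:g2}. For $\delta\le1/36$ and $M\ge3$, \eqref{eq:g2} yields $\|p_i\|^2\ge1/4$, and the last claim follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\label{pf:main}

We use Theorems \ref{thm:upper}, \ref{thm:line} and \ref{thm:stars} and Lemma \ref{lem:shell}, whose proofs do not depend on this one.

\begin{proof}
\emph{Upper bounds.} Label encoding gives the bound $\delta$. For \eqref{eq:mainL} we may thus assume $20k\delta\le1$, and Theorem \ref{thm:upper} applies with $\eta=1$. For \eqref{eq:mainE} we may assume $220\tau_D\delta\le1$. Take $\eta=1/(10D)$ and $k=11\tau_D$, as Lemma \ref{lem:shell} allows. Then $k\delta\le1/20$ and, since $\tau_D\ge D^2$,
\[
\sqrt k\,\delta\le\frac{\sqrt{11}}{220\sqrt{\tau_D}}\le\frac1{60D}=\frac\eta6 .
\]
Theorem \ref{thm:upper} gives the excess $20k\delta^2=220\tau_D\delta^2$.

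\emph{Lower bounds.} Let $\X$ be the union of the sets of Theorems \ref{thm:line} and \ref{thm:stars}, placed at distance at least $2$ from each other. We also allow $\X$ to be the first set alone, and put $q=1$ in that case. Adding points cannot decrease $\kappa_d$. Write $\kappa_d(\X)=1+\epsilon$ and $s^2=2\epsilon+\epsilon^2$.

If $\epsilon\ge1$, then $s\le\sqrt3\,\epsilon$, and Theorem \ref{thm:line} gives $\delta\le C\epsilon$. If $\epsilon\le1$, then $s^2\le3\epsilon$. Theorem \ref{thm:stars}, or Theorem \ref{thm:line} when $q=1$, gives $\delta\le C(\epsilon+\sqrt{\epsilon/q})$. In both cases
\[
\epsilon\ge c\min\{\delta,q\delta^2\}.
\]
For \eqref{eq:mainE}, take $q=\tau_D-1$ if $D\ge3$. If $D\le2$, then $\tau_D\le6$ and the first set suffices. For \eqref{eq:mainL} with $k\ge144$, take $q=\lfloor(k-64)/8\rfloor\ge k/16$ and any $D\ge3$ with $\tau_D>q$. If $2\le k<144$, the first set again suffices.
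\end{proof}

\subsection{Proof of Corollary \ref{cor:dim}}
\label{pf:dim}

We use two known results. The lemma of \citet{JL84}, applied to a regular simplex, gives $\delta\le t$ whenever $0<t\le1$ and $d\ge Ct^{-2}\log M$. By \citet{A09}, a real $M\times M$ matrix with unit diagonal and off-diagonal entries of absolute value at most $t$, where $M^{-1/2}\le t<1/2$, has rank at least $c\log M/(t^2\log(1/t))$.

\begin{proof}
(a) Let $\beta=\max\{\epsilon,\sqrt{\epsilon/\tau_D}\}$. Then $\epsilon\le\beta\le\sqrt\epsilon$ and $\beta^{-2}=\epsilon^{-1}\min\{\tau_D,1/\epsilon\}$. By \eqref{eq:mainE}, the inequality $\delta\le\beta/15$ implies $\kE\le1+\epsilon$. The first result above then gives the upper bound.

Conversely, $\kE\le1+\epsilon$ implies $\delta\le C\beta$. For $\epsilon_0$ small enough, Lemma \ref{lem:gram} provides $M$ unit vectors in $\R^d$ with pairwise inner products bounded by $t=(12C+2)\beta$, and $M^{-1/2}\le t<1/2$. Their Gram matrix has rank at most $d$, and $\log(1/t)\le\log(1/\epsilon)$. This gives the lower bound. For label encodings we have $\delta\le\epsilon$, and the same argument applies with $\beta=\epsilon$.

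(b) Here $M\ge d+2$, so $\delta>0$. Bounded values of $d$ give finitely many pairs $(M,d)$, and we may assume that $d$ is large. The Gram matrix of $M$ unit vectors in $\R^d$ has squared Frobenius norm at least $M^2/d$. As $M\ge2d$, some off-diagonal entry has absolute value at least $(2d)^{-1/2}$. Lemma \ref{lem:gram} then gives $\delta\ge cd^{-1/2}$.

For the converse we use the standard Reed--Solomon construction. Choose a prime $P\in[\sqrt d/2,\sqrt d]$. The graphs of the polynomials of degree at most $4$ over $\mathbb F_P$ give $P^5\ge d^2$ indicator vectors in $\R^{P^2}$. Two graphs share at most four points, so the squared distances lie in $[2P-8,2P]$. Hence $\delta\le Cd^{-1/2}$, and \eqref{eq:mainE} gives the claim.

The arguments for $\kL$ use \eqref{eq:mainL} in the same way.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}
\label{pf:upper}

\begin{proof}
Put $t=k\delta^2$, so that $\sqrt t\le\eta/6$. For $x\in X_i$ write $f(x)=p_i+r(x)$. The vector $r(x)$ is a combination of at most $k$ points $p_m$, $m\ne i$, with coefficients in $[0,\delta]$.

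If at most $n$ coefficients $a_m$ are nonzero and all satisfy $|a_m|\le a$, then \eqref{eq:g2} gives
\begin{equation}
\label{eq:sparse}
\Big\|\sum_ma_mp_m\Big\|^2\le\frac12\sum_ma_m^2+3\delta\Big(\sum_m|a_m|\Big)^2\le\Big(\frac12+3n\delta\Big)na^2 .
\end{equation}
As $k\delta\le1/6$, it follows that $\|r(x)\|\le\sqrt t$.

\emph{The margin.} Let $\omega_{ij}=(p_i-p_j)/\ell_{ij}$ and $h_{ij}(y)=\ip{\omega_{ij}}{y-(p_i+p_j)/2}$. Then $h_{ij}(p_i)=\ell_{ij}/2$. For $m\ne i$, dividing \eqref{eq:g1} by $\ell_{ij}$ gives $\ip{\omega_{ij}}{p_m}=-\frac12\one_{m=j}\pm\frac72\delta$. Hence, for $x\in X_i$,
\begin{equation}
\label{eq:h}
h_{ij}(f(x))=\frac12+\frac12\big(1-\chi_j(x)\big)(\ell_{ij}-1)\pm\frac72t .
\end{equation}
The middle term is nonnegative, so the margin is at least $1-7t$.

\emph{The Lipschitz constant.} Let $x\in X_i$ and $x'\in X_j$. There are three cases.

Suppose that $i\ne j$ and $\|x-x'\|\le1+\eta/2$. Then $\chi_j(x)=\chi_i(x')=1$. By \eqref{eq:h}, the component of $f(x)-f(x')$ along $\omega_{ij}$ is $h_{ij}(f(x))+h_{ji}(f(x'))=1\pm7t$. The orthogonal component is that of $r(x)-r(x')$, so its norm is at most $2\sqrt t$. Therefore
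\[
\|f(x)-f(x')\|^2\le(1+7t)^2+4t\le(1+9t)^2\le(1+9t)^2\|x-x'\|^2 .
\]

Suppose that $i\ne j$ and $\|x-x'\|>1+\eta/2$. Then
\[
\|f(x)-f(x')\|\le1+\delta+2\sqrt t\le1+3\sqrt t\le1+\eta/2<\|x-x'\| .
\]

Suppose that $i=j$. Each $\chi_m$ is $(2/\eta)$-Lipschitz. Thus \eqref{eq:sparse} applies to $r(x)-r(x')$ with $n=2k$ and $a=2\delta\|x-x'\|/\eta$, and gives
\[
\|f(x)-f(x')\|^2\le3ka^2=\frac{12t}{\eta^2}\|x-x'\|^2\le\|x-x'\|^2 .
\]

Finally, $t\le1/36$ implies $(1+9t)/(1-7t)\le1+20t$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:shell}}
\label{pf:shell}

\begin{proof}
Move a given sample to the origin. From each other class at distance less than $1+\eta$, choose a point of norm less than $1+\eta$. The chosen points form a unit-separated set $V$, and $1\le\|v\|^2\le1+1/(4D)$ for $v\in V$.

Let $\xi$ be uniform in $\{-1,1\}^D$, and put $z=\xi/(2D)$. For $v\in V$, the variable $S=\ip v\xi$ is symmetric, with $\E S^2=\|v\|^2$ and $\E S^4\le3\|v\|^4$. The Paley--Zygmund inequality gives $P(S^2\ge\|v\|^2/4)\ge3/16$, so $P(S\ge1/2)\ge3/32$. On the latter event,
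\[
\|v-z\|^2=\|v\|^2-\frac SD+\frac1{4D}\le1 .
\]
Hence, for some value of $z$, the closed unit ball around $z$ contains at least $3|V|/32$ points of $V$. None of them equals $z$, because $\|z\|<1$. In the triangle formed by $z$ and two such points, the side opposite to $z$ is a longest side. The angle at $z$ is therefore at least $\pi/3$. The directions from $z$ to these points thus form a unit-separated set of unit vectors, and $3|V|/32\le\tau_D$.
\end{proof}

\section{Proofs of the results in Section \ref{sec:limits}}

By rescaling, we consider maps $f$ with margin $1$ and Lipschitz constant at most $L$. Each data set below has a tight pair, so $L\ge1$. Such a map exists for every $L>\kappa_d(\X)$. It suffices to prove the bounds with $L$ in place of $\kappa_d(\X)$, and then to let $L$ decrease to $\kappa_d(\X)$. We put
\[
\epsilon=L-1,\qquad s=\sqrt{L^2-1},\qquad
K_i=\{y\in\R^d:\ h_{ij}(y)\ge1/2\text{ for all }j\ne i\}.
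\]
Then $\epsilon\le s$ and $2\epsilon\le s^2$. The sets $K_i$ are closed and convex, and $f(X_i)\subset K_i$. For $y\in K_i$ and $y'\in K_j$ with $i\neq j$,
\begin{equation}
\label{eq:sep}
\|y-y'\|\ge\ip{\omega_{ij}}{y-y'}=h_{ij}(y)+h_{ji}(y')\ge1 .
\end{equation}

Let $x\in X_i$ and $x'\in X_j$ be a tight pair, and let $u=f(x)-f(x')$. Then $1\le\ip{\omega_{ij}}u\le\|u\|\le L$, so $\|u-\omega_{ij}\|^2\le L^2-2+1$. Together with \eqref{eq:sep}, this shows that every tight pair satisfies
\begin{equation}
\label{eq:tight}
f(x)-f(x')=\omega_{ij}\pm s,\qquad \frac12\le h_{ij}(f(x))\le\frac12+\epsilon .
\end{equation}

\subsection{Proof of Theorem \ref{thm:line}}
\label{pf:line}

\begin{proof}
The word $\X$ is the concatenation of a word $W$ of length $N=\lceil8M^2\log_2M\rceil$, chosen below, and of the seven-letter words $i\,j\,1\,i\,j\,1\,i$ for $2\le i<j\le M$. Since $N+1\le M^8$, we have $(N+1)^{M^2}\le2^N$.

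\emph{The first bound.} Put $L_0=M^{1/d}/44$. If $L_0<1$ there is nothing to prove. For $L_0\ge1$, we count the words of length $N$ that admit an $L_0$-Lipschitz map $f:\{1,\dots,N\}\to\R^d$ with margin $1$. We include words in which some letters are absent.

Fix a $1/4$-net $V$ of the ball of radius $L_0+1/4$ around the origin, with $|V|\le(8L_0+3)^d\le(11L_0)^d$. Translate $f$ so that $f(1)=0$, and put $g(1)=0$. If $\|g(t)-f(t)\|\le1/4$, then $f(t+1)-g(t)$ lies in that ball. So we can choose $g(t+1)\in g(t)+V$ within $1/4$ of $f(t+1)$. At most $(11L_0)^{dN}$ sequences $g$ arise in this way.

If position $t$ has the label $i$, then $h_{ij}(g(t))>0$ for all $j\ne i$. Consequently the word is determined by the sets
\[
\{t:\ h_{ij}(g(t))>0\},\qquad i<j .
\]
Indeed, each such set declares one of $i,j$ the winner at every position, and the label is the only class that wins all its comparisons. Half-spaces in $\R^d$ have VC dimension $d+1$. For a given $g$, Sauer's lemma therefore leaves at most $(N+1)^{d+1}\le(N+1)^{2d}$ possibilities for each set. The number of words being counted is thus at most
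\[
(11L_0)^{dN}(N+1)^{dM^2}\le(22L_0)^{dN}=2^{-dN}M^N .
\]
Since $\sum_{d\ge1}2^{-dN}<1$, there is a word $W$ that is counted for no $d$. This proves the first bound.

\emph{The second bound.} Let $x_0,\dots,x_6$ be the positions of the block $i\,j\,1\,i\,j\,1\,i$. Put
\[
a_0=\omega_{ij},\qquad a_1=\omega_{j1},\qquad a_2=\omega_{1i},\qquad w=a_0+a_1+a_2 .
\]
Let $t\in\{0,1,2\}$. The first part of \eqref{eq:tight} gives $f(x_t)-f(x_{t+3})=w\pm3s$. The tight pairs $(x_t,x_{t+1})$ and $(x_{t+3},x_{t+4})$ have the same labels, with normal $a_t$. So the second part of \eqref{eq:tight} gives $|\ip{a_t}{f(x_t)-f(x_{t+3})}|\le\epsilon\le s$. Hence $|\ip{a_t}w|\le4s$, and
\[
\|\omega_{j1}-\omega_{i1}\|^2-1=\|a_1+a_2\|^2-\|a_0\|^2=\ip{a_1+a_2-a_0}{w}\in[-12s,12s].
\]
The $M$ points $0,\omega_{21},\dots,\omega_{M1}$ therefore have squared mutual distances in $[1-12s,1+12s]$.

If $s\le1/24$, it follows that $\rho^2\le(1+12s)/(1-12s)\le1+48s$, so $\delta\le24s$. If $s>1/24$, then $L\le25s$. In that case \eqref{eq:rho} and the first bound give $\delta\le2M^{1/d}\le88L\le2200s$.
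\end{proof}

\subsection{Proof of Lemma \ref{lem:grid}}
\label{pf:grid}

\begin{proof}
Let $N=n^3$. Let $\Lap$ be the combinatorial Laplacian of $\Lambda$, and $\Lap^+$ its pseudoinverse. The eigenvalues of $\Lap$ are indexed by $m\in\{0,\dots,n-1\}^3$ and equal
\[
\sum_{a=1}^34\sin^2\Big(\frac{\pi m_a}{2n}\Big)\ \ge\ \frac{4\|m\|_\infty^2}{n^2}.
\]
For $t\ge1$, at most $(t+1)^3-t^3\le7t^2$ indices have $\|m\|_\infty=t$. Hence
\begin{equation}
\label{eq:trace}
\tr\,\Lap^+\le\tfrac74\,n^2(n-1)\le\tfrac74(N-1).
\end{equation}

We first show that, for any positive integers $N_\alpha$ with sum $N$, there is a point $z$ with
\begin{equation}
\label{eq:avg}
\sum_\alpha\frac{N_\alpha}N\,\dist(z,Z_\alpha)^2\le\frac{21}4\lambda^2 .
\end{equation}
Choose $\sigma$ uniformly among the maps that take each value $\alpha$ exactly $N_\alpha$ times. Fix an admissible map $F_\sigma$ for each $\sigma$. Define
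\[
z_\alpha=\E\Big[\frac1{N_\alpha}\sum_{v:\,\sigma(v)=\alpha}F_\sigma(v)\Big],\qquad
z=\sum_\alpha\frac{N_\alpha}Nz_\alpha,\qquad
S=\sum_\alpha\frac{N_\alpha}N\|z_\alpha-z\|^2 .
\]
By convexity $z_\alpha\in Z_\alpha$, so it suffices to bound $S$.

Put $A(v)=z_{\sigma(v)}-z$. Then $\sum_vA(v)=0$ for every $\sigma$, and $\E\|A(v)\|^2=S$. By exchangeability, $\E\ip{A(v)}{A(v')}=-S/(N-1)$ for $v\ne v'$. For maps from $\Lambda$ to $\R^d$, write $(A,B)=\sum_v\ip{A(v)}{B(v)}$, and let $\Lap$ act on each coordinate. We have
\[
\E(A,F_\sigma)=NS,\qquad
\E(A,\Lap^+A)=\frac{NS}{N-1}\,\tr\,\Lap^+\le\frac74NS,\qquad
(F_\sigma,\Lap F_\sigma)\le3N\lambda^2 .
\]
The first identity follows from the definition of $z_\alpha$. The second uses \eqref{eq:trace} and the fact that $\Lap^+$ annihilates constants. The last bound holds because $\Lambda$ has at most $3N$ edges. As $A$ sums to zero, $(A,F_\sigma)^2\le(A,\Lap^+A)\,(F_\sigma,\Lap F_\sigma)$. Taking expectations gives $(NS)^2\le\frac74NS\cdot3N\lambda^2$, which proves \eqref{eq:avg}.

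Now consider
\[
U=\{u\in\R^T:\ \text{there is a }z\text{ with }\dist(z,Z_\alpha)^2\le u_\alpha\text{ for all }\alpha\}.
\]
This set is nonempty and convex, and it is stable under increasing the coordinates. If the lemma fails, the constant vector with entries $16\lambda^2$ is not in $U$. A separating hyperplane then gives a probability vector $\pi$ on $T$ such that
\[
\sum_\alpha\pi_\alpha\,\dist(z,Z_\alpha)^2\ge16\lambda^2\qquad\text{for all }z .
\]
Since $N/2+|T|\le N$, we can choose integers $N_\alpha\ge\lfloor N\pi_\alpha/2\rfloor+1$ with sum $N$. Then $\pi_\alpha\le2N_\alpha/N$. For the point $z$ of \eqref{eq:avg}, the left-hand side above is at most $\frac{21}2\lambda^2$. This is a contradiction.
\end{proof}

\subsection{Proof of Theorem \ref{thm:stars}}
\label{pf:stars}

\begin{proof}
\emph{The data set.} Identify $\R^3$ with the span of $e_1,e_2,e_3$ in $\R^D$. Choose unit-separated unit vectors $u_0,\dots,u_q\in\R^D$, rotated so that $u_0=-e_2$. Let $T$ be the set of pairs $(i,J)$, where $i\in[M]$ and $J=(j_1,\dots,j_q)\in([M]\setminus\{i\})^q$. Fix $n$ with $n^3\ge2|T|$, and let $\Lambda=\{0,\dots,n-1\}^3$.

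For each $\sigma:\Lambda\to T$, we form a block with the following two parts.
\begin{itemize}
\item The \emph{scaffold} consists of the points of $\{0,\dots,4n\}^3$ with at least two coordinates divisible by $4$. A point has the label $1$ if its coordinate sum is even, and the label $2$ otherwise.
\item For each $v\in\Lambda$ with $\sigma(v)=(i,J)$, there is a \emph{star}. Its center $x_v=4v+2e_1+2e_2$ has the label $i$. For $1\le a\le q$, its leaf $x_v+u_a$ has the label $j_a$. Its stalk $x_v+u_0$ has a label $m\in\{2,3\}\setminus\{i\}$.
\end{itemize}
The centers are at distance at least $2$ from the scaffold, and at least $4$ from each other. Hence each block is unit-separated. For every three distinct classes, we also take a unit equilateral triangle with these labels. The set $\X$ is the union of translates of all blocks and triangles, at mutual distances at least $2$.

An open ball of radius $2$ around a point of a block contains at most $4^3$ lattice points of that block. These include all its scaffold points, centers and stalks. It contains leaves only of stars whose centers are at distance less than $3$, and there are at most $2^3$ such stars. Thus $k_1(\X)\le64+8q$.

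\emph{Removing the drift.} Let $L>\kappa_d(\X)$, so that $s>0$, and put $\omega_{ii}=0$. Summing \eqref{eq:tight} around the triangles gives
\begin{equation}
\label{eq:cocycle}
\omega_{ij}+\omega_{jl}=\omega_{il}\pm3s\qquad\text{for all }i,j,l\in[M].
\end{equation}
The cases with a repeated index are trivial.

Fix a block, and let $\sigma(v)=(i,J)$. Consecutive points of the path
\[
4v,\quad4v+e_1,\quad4v+2e_1,\quad x_v+u_0,\quad x_v
\]
are tight pairs, and the labels are $1,2,1,m,i$. By \eqref{eq:tight} and \eqref{eq:cocycle},
\[
f(x_v)-f(4v)=\omega_{im}+\omega_{m1}+\omega_{12}+\omega_{21}\pm4s=\omega_{i1}\pm7s .
\]
If $v$ and $v'$ are adjacent, the scaffold joins $4v$ to $4v'$ by a path with labels $1,2,1,2,1$. Therefore $\|f(4v)-f(4v')\|\le4s$. It follows that the map $F(v)=f(x_v)-\omega_{i1}$, where $i$ is the label of $x_v$, changes by at most $18s$ along each edge of $\Lambda$.

By the second part of \eqref{eq:tight}, $f(x_v)$ lies in the closed convex set
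\[
K_{i,J}=\{y\in K_i:\ h_{ij_a}(y)\le\tfrac12+\epsilon\ \text{ for }1\le a\le q\}.
\]
There is a block for every $\sigma$. So Lemma \ref{lem:grid} applies to the sets $Z_{(i,J)}=K_{i,J}-\omega_{i1}$ with $\lambda=18s$. Let $z$ be the center of the resulting ball, and put $R=72s$ and $o_i=z+\omega_{i1}$. For every $(i,J)$ we obtain a point
\[
y_{i,J}\in K_{i,J}\qquad\text{with}\qquad\|y_{i,J}-o_i\|\le R .
\]

\emph{Choosing one point for each class.} Fix $i$, and let $B_i=\{y\in K_i:\|y-o_i\|\le R\}$. This set is compact and convex. Let $\pi$ be a probability vector on $[M]\setminus\{i\}$, and draw the entries of $J$ independently from $\pi$. Consider the affine functions
\[
h=\sum_j\pi_jh_{ij},\qquad h_J=\frac1q\sum_{a=1}^qh_{ij_a},
\]
with gradients $\omega$ and $\omega_J$. Then $\E h_J=h$. Since $\omega_J$ is an average of $q$ independent unit vectors with mean $\omega$, we have $\E\|\omega-\omega_J\|\le q^{-1/2}$. Taking expectations in
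\[
h(y_{i,J})=h_J(y_{i,J})+(h-h_J)(o_i)+\ip{\omega-\omega_J}{y_{i,J}-o_i}
\]
gives $\min_{B_i}h\le\frac12+\epsilon+R/\sqrt q$. This holds for every $\pi$. By the minimax theorem, there is a point $y_i\in B_i$ such that
\[
h_{ij}(y_i)\le\frac12+\epsilon+\frac R{\sqrt q}\qquad\text{for all }j\ne i .
\]

\emph{Bounding the diameter.} By \eqref{eq:sep}, the points $y_1,\dots,y_M$ are unit-separated. The component of $y_i-y_j$ along $\omega_{ij}$ is $h_{ij}(y_i)+h_{ji}(y_j)$, which lies in $[1,\,1+2\epsilon+2R/\sqrt q]$. By \eqref{eq:cocycle}, $o_i-o_j=\omega_{ij}\pm3s$. The orthogonal component therefore has norm at most $2R+3s=147s$. Using $\sqrt{a^2+b^2}\le a+b^2/2$ for $a\ge1$, we obtain
\[
\|y_i-y_j\|\le1+2\epsilon+\frac{144s}{\sqrt q}+\frac{(147s)^2}2\le1+\frac{144s}{\sqrt q}+11000s^2 .
\]
The definition of $\delta$ now gives the theorem.
\end{proof}

\subsection{Proof of Theorem \ref{thm:fixed}}
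\label{pf:fixed}

\begin{proof}
\emph{Most classes collapse.} Any $d+1$ labels occur consecutively in $\X$. So any $d+1$ of the closed $dL$-neighborhoods of the sets $K_i$ have a common point. By Helly's theorem, there are a point $z$ and points $y_i\in K_i$ with $\|y_i-z\|\le dL$ for all $i$.

Call class $i$ \emph{long} if $K_i$ is not contained in the closed ball of radius $t$ around $y_i$. In that case $K_i$ contains a segment of length $t$ starting at $y_i$, which carries at least $t$ unit-separated points. By \eqref{eq:sep}, the points obtained from all long classes together form a unit-separated set. It lies in the ball of radius $dL+t$ around $z$. Comparing volumes, the number $M'$ of long classes satisfies
\[
M't\le(2dL+2t+1)^d\le(6d+3)^dM .
\]
The other classes have images of diameter at most $2t$. This proves the first assertion.

If classes $i$ and $j$ are not long, an occurrence of the word $i\,j$ shows that $\|y_i-y_j\|\le L+2t$. Take $t=M^{1/(2d)}$ and $L=\kappa_d(\X)+1$, which is allowed by \eqref{eq:rho}. Then $M'=o(M)$ and
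\begin{equation}
\label{eq:sandwich}
\rho(M-M',d)-2M^{1/(2d)}-1\le\kappa_d(\X)\le\rho(M,d).
\end{equation}

\emph{The asymptotic value.} It remains to recall why $\rho(M,d)\sim(M/\Delta_d)^{1/d}$, which is a standard fact. Let $v_d$ be the volume of a ball of diameter $1$. By the definition of $\Delta_d$, the largest unit-separated subset of a cube of side $a$ has $(1+o(1))\Delta_da^d/v_d$ points as $a\to\infty$.

Consider a unit-separated set of diameter at most $r$, and tile $\R^d$ with cubes of side $\sqrt r$. The union of the cubes that meet the set has diameter at most $r+2\sqrt{dr}$. By the isodiametric inequality, its volume is at most $v_d(r+2\sqrt{dr})^d$. So the set has at most $(1+o(1))\Delta_dr^d$ points as $r\to\infty$. Conversely, fill a ball of diameter $r$ with cubes of side $\sqrt r$, separated by gaps of width $1$. Optimal sets in these cubes give $(1-o(1))\Delta_dr^d$ unit-separated points. This proves the asymptotic formula for $\rho$, and \eqref{eq:sandwich} completes the proof.
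\end{proof}

\end{document}
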